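\documentclass[12pt]{article}
\usepackage[top=0.95in,bottom=1.3in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{\bf A sharp bandwidth threshold for the spectral coherence test in semi-L\'evy driven continuous-time GARCH processes}
\author{Claude}
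\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Periodic correlation is commonly diagnosed by plotting the pairs of Fourier frequencies at which the sample spectral coherence exceeds Goodman's Gaussian threshold. We determine when this diagram has its nominal level for the squared returns of a periodically stationary semi-L\'evy driven COGARCH($p,q$) process. The model is assumed to be minimal, with a non-negative kernel and non-degenerate compound Poisson jumps having all moments. Let $\kappa$ be the tail index of the squared returns, $n$ the sample size and $M=o(n)$ the bandwidth. The proportion of significant pairs converges to the nominal level if and only if $M=o(c_n)$, where $c_n$ is $1$, $\log^2n$, $n^{2-4/\kappa}$, $n/\log n$ or $n$ according as $\kappa<2$, $\kappa=2$, $2<\kappa<4$, $\kappa=4$ or $\kappa>4$. Equivalently, $M$ times the sample kurtosis must be $o(n)$ in probability. If $M/c_n\to\infty$, the proportion tends to one, even without seasonality. If $\kappa<2$ and $M\to\infty$, the diagram also contains spurious equally spaced lines of nearly perfect coherence. In the other direction, for any non-constant causal periodic function of i.i.d.\ noise, the level is correct for every $M=o(n)$ if the fourth moment is finite, and it is correct without any moment condition if the data are replaced by their ranks.\\

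\textit{AMS 2020 Subject Classification}: 62M15, 62M10, 60G12, 60G70, 60H25, 91B70.\\

\textit{Keywords}: continuous-time GARCH process; semi-L\'evy process; periodically correlated; spectral coherence; heavy tails.
\end{abstract}

\section{Introduction}
The COGARCH(1,1) process of Kl\"uppelberg et al.\ \cite{klm} and the COGARCH($p,q$) process of Brockwell et al.\ \cite{bcl} model a log price by $dG_t=\sqrt{V_t}\,dL_t$, where the volatility $V_t$ is fed by the squared jumps of the L\'evy process $L$. To account for intraday seasonality, Mohammadi et al.\ \cite{mrm} replaced $L$ by a compound Poisson process with periodically stationary increments. They gave sufficient conditions for periodic stationarity of the resulting SLD-COGARCH process and studied the periodically correlated (PC) structure of its returns and squared returns.

Their link between the model and financial data is the standard test for PC structure, due to Goodman \cite{goo} and Hurd and Gerr \cite{hg}; see also \cite{hm}. For observations $X_0,\dots,X_{n-1}$, put $\zeta_P=2\pi P/n$ and $d_X(\omega)=\sum_{k=0}^{n-1}X_ke^{ik\omega}$. The sample spectral coherence with bandwidth $M$ is
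\begin{align}\label{coh}
|\hat\gamma(P,Q,M)|^2=\frac{\big|\sum_{a=0}^{M-1}d_X(\zeta_{P+a})\overline{d_X(\zeta_{Q+a})}\big|^2}{\sum_{a=0}^{M-1}|d_X(\zeta_{P+a})|^2\sum_{a=0}^{M-1}|d_X(\zeta_{Q+a})|^2}.
\end{align}
One marks the pairs $(P,Q)$ at which (\ref{coh}) exceeds $x_\alpha=1-\alpha^{1/(M-1)}$. Equally spaced diagonal lines, seen against a background in which a proportion $\alpha$ of the pairs is marked, are read as periodic correlation.

The threshold $x_\alpha$ is computed for independent Gaussian Fourier coefficients. The asymptotic theory known to us for coherence in non-Gaussian PC sequences, such as that of Lenart \cite{len}, assumes mixing rates and more than four moments. For squared returns this means more than eight moments of the returns, whereas empirical tail indices of returns mostly lie between two and five \cite{cont}. Impulsive noise is known to disturb estimators of cyclostationarity \cite{ba}, and sample autocorrelations of heavy-tailed GARCH processes have non-Gaussian limits \cite{dm,bdm}. These results do not say for which tails and bandwidths the coherence diagram can be trusted.

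In this paper, we answer this question for all bandwidths $M=o(n)$, under assumptions (A1) and (A2) below on the kernel and the jumps. Throughout the stationarity region the squared returns have a tail index $\kappa>0$. The proportion of marked pairs converges to $\alpha$ if and only if $M/c_n\to0$, where
\begin{align}\label{cn}
c_n=\begin{cases}1,&\kappa<2,\\ \log^2n,&\kappa=2,\\ n^{2-4/\kappa},&2<\kappa<4,\\ n/\log n,&\kappa=4,\\ n,&\kappa>4,\end{cases}
\end{align}
and it converges to one if $M/c_n\to\infty$. In particular no bandwidth is valid when $\kappa<2$. In that case, if $M\to\infty$, even a L\'evy driven model produces equally spaced lines of coherence close to one. We also show that the level is correct for every non-constant causal periodic function of i.i.d.\ noise with four moments, with no assumption on the rate of decay of dependence. It follows that the diagram of the ranks has the correct level whatever the tails.

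The idea of averaging over frequencies comes from work on single Fourier coefficients. Freedman and Lane \cite{fl1,fl2} studied their empirical distribution for i.i.d.\ data with finite and infinite variance, and Peligrad and Wu \cite{pw} proved a central limit theorem at almost every frequency without mixing rates. For the coherence we average over both frequencies. Parseval's identity then produces a norm, lying between the $\ell^2$ and $\ell^4$ norms and depending on $M$, in which the diagram is stable. The threshold (\ref{cn}) is the bandwidth at which the large observations become visible in this norm.

The paper has the following plan. Section 2 describes the process and the diagram. Section 3 states the results. Section 4 gives an example and the consequences for data analysis. The proofs are collected in Section 5.

\section{SLD-COGARCH process and coherence diagram}
Subsection 2.1 recalls the model of \cite{mrm}. Subsection 2.2 introduces the sequences to which our results apply and the statistics of the diagram.

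\subsection{Semi-L\'evy driven COGARCH process}
\begin{definition}\textnormal{\textbf{(SLD-COGARCH($p,q$))}}\\
Let the intervals $A_1,\dots,A_d$ partition $(0,\tau]$. Let $(S_t)_{t\in\mathbb R}$ have a constant drift $\delta_S$ and Poisson jumps which, on $A_j+\tau\mathbb Z$, have rate $\lambda_j\ge0$ and distribution $F_j$. The log price $G$, the volatility $V$ and the state $\bY$ satisfy
\begin{align}\label{model}
dG_t=\sqrt{V_t}\,dS_t,\qquad V_t=\alpha_0+\ba'\bY_{t^-},\qquad d\bY_t=B\bY_{t^-}dt+\be V_t\,d[S,S]_t .
\end{align}
Here $1\le p\le q$, $\alpha_0>0$, $\ba=(\alpha_1,\dots,\alpha_p,0,\dots,0)'$, $\be=(0,\dots,0,1)'$, $B$ is the companion matrix with last row $(-\beta_q,\dots,-\beta_1)$, and $\alpha_p\beta_q\ne0$.
\end{definition}
The case $d=1$ is the L\'evy driven model. We use two assumptions.
\begin{itemize}
\item[(A1)] $\ba'e^{Bt}\be\ge0$ for $t\ge0$, and the polynomials $\alpha_1+\dots+\alpha_pz^{p-1}$ and $z^q+\beta_1z^{q-1}+\dots+\beta_q$ have no common zero.
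\item[(A2)] Some $\lambda_j$ is positive. Each $F_j$ has all moments and no atom at zero. If $q=1$, some $F_j$ with $\lambda_j>0$ has a density.
\end{itemize}
The first part of (A1) is the positivity condition of \cite{bcl,mrm}, and the second says that the order is minimal. Gaussian jumps satisfy the conditions on $F_j$.

By \cite[Theorem 3.1]{mrm}, $\bY_{(j+1)\tau}=J_j\bY_{j\tau}+\bK_j$ with i.i.d.\ pairs $(J_j,\bK_j)$. We put
\begin{align*}
\chi=\lim_{m\to\infty}\frac1m\E\log\|J_m\cdots J_1\|,\qquad \varphi(s)=\lim_{m\to\infty}\big(\E\|J_m\cdots J_1\|^s\big)^{1/m}.
\end{align*}
The price is observed $\varrho$ times per period, and the returns are $R_k=G_{(k+1)\tau/\varrho}-G_{k\tau/\varrho}$.

\subsection{Coherence diagram}
\begin{definition}\textnormal{\textbf{(Causal periodic sequence)}}\\
Let $(\eta_j)_{j\in\mathbb Z}$ be i.i.d. A real sequence is causal periodic with period $\varrho\geq1$ if
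\[X_{j\varrho+s}=g_s(\eta_j,\eta_{j-1},\dots),\qquad 0\le s<\varrho,\]
for measurable $g_s$. It has memory $m$ if only $\eta_j,\dots,\eta_{j-m}$ enter. It is non-constant if some $X_k$ is not almost surely constant.
\end{definition}

\begin{definition}\textnormal{\textbf{(The class $\mathcal H(\kappa)$)}}\\
A causal periodic sequence belongs to $\mathcal H(\kappa)$, $\kappa>0$, if there are $c,C,s>0$ and $\theta\in(0,1)$ with the following properties.
\begin{itemize}
\item[(H1)] For some $k$ and all $u\ge1$, $\Pp(|X_k|>u)\ge cu^{-\kappa}$.
\item[(H2)] For all $j,k$ and $u\ge v\ge1$,
\[\Pp(|X_j|>u,\ |X_k|>v)\le C\theta^{|j-k|}u^{-3\kappa/4}v^{-\kappa/4}+C(uv)^{-\kappa}.\]
\item[(H3)] For each $m$ there is a causal periodic sequence $X^{[m]}$ with memory $m$, built from the same noise, such that $\E|X_k-X_k^{[m]}|^s\le C\theta^m$ for all $k$.
\end{itemize}
\end{definition}
Taking $j=k$ and $u=v$ in (H2) gives $\Pp(|X_k|>u)\le 2Cu^{-\kappa}$, so $\kappa$ is the tail index.

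Throughout, $\varrho$ and $\alpha\in(0,1)$ are fixed, $n\to\infty$ through multiples of $\varrho$, and $M=M_n$ is deterministic with
\begin{align}\label{band}
M\ge2,\qquad M/n\to0 .
\end{align}
We set (\ref{coh}) equal to zero when its denominator vanishes.

\begin{definition}\textnormal{\textbf{(Calibrated diagram)}}\\
The proportion of marked pairs and the mean coherence on the $L$th diagonal line are
\begin{align*}
\pi_n=\frac1{n^2}\sum_{P,Q=0}^{n-1}\one\{|\hat\gamma(P,Q,M)|^2>x_\alpha\},\qquad \Gamma_n(L)=\frac1n\sum_{P=0}^{n-1}|\hat\gamma(P,P-L,M)|^2 .
\end{align*}
The diagram is calibrated if $\pi_n\to\alpha$ in probability.
\end{definition}
Line averages of this kind were used by Bloomfield et al.\ \cite{bhl}. The seasonal lines $P-Q\in(n/\varrho)\mathbb Z$ contain only $\varrho n$ pairs. So $\pi_n$ is asymptotically the proportion of false alarms, whether or not the data are seasonal.

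If $X$ has finite variance, its cyclic spectral densities are the integrable functions with Fourier series
\begin{align}\label{fs}
f_s(\omega)\sim\sum_{h\in\mathbb Z}e^{ih\omega}\,\frac1\varrho\sum_{k=0}^{\varrho-1}\operatorname{cov}(X_{k+h},X_k)e^{2\pi iks/\varrho},\qquad 0\le s<\varrho .
\end{align}
We show in P3 that they exist, and that $f_0>0$ almost everywhere if $X$ is non-constant.

\section{Validity of the coherence test}
The first theorem places the SLD-COGARCH returns in the classes $\mathcal H(\kappa)$ on the whole stationarity region. It rests on the theory of random recurrence equations \cite{kes,gol,bp,glp}.

\begin{theorem}\label{T1}
Assume (A1) and (A2). The state equation in (\ref{model}) has a non-anticipative strictly periodically stationary solution if and only if $\chi<0$. In that case $\varphi(\kappa)=1$ has a unique root $\kappa>0$, the returns $(R_k)$ of this solution belong to $\mathcal H(2\kappa)$, and the squared returns $(R_k^2)$ belong to $\mathcal H(\kappa)$.
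\end{theorem}
Proof: see Appendix, P1.

With four moments, Goodman's threshold is correct under no condition on the strength of the dependence.

\begin{theorem}\label{T2}
Let $X$ be a non-constant causal periodic sequence with finite fourth moments. Then its diagram is calibrated for every bandwidth satisfying (\ref{band}).
\end{theorem}

\begin{corollary}\label{C1}
Let $X$ be any non-constant causal periodic sequence, and let $\hat F_n$ be the empirical distribution function of $X_0,\dots,X_{n-1}$. Then the diagram of the normalized ranks $\hat F_n(X_k)$ is calibrated for every bandwidth satisfying (\ref{band}).
\end{corollary}
Proof: see Appendix, P2 and P3.

The next theorem is our main result. By Theorem \ref{T1} it applies to the squared returns, and with $2\kappa$ in place of $\kappa$ to the returns.

\begin{theorem}\label{T3}
Let $X\in\mathcal H(\kappa)$, let $M$ satisfy (\ref{band}), and let $c_n$ be given by (\ref{cn}).
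\begin{itemize}
\item[(a)] The diagram is calibrated if and only if $M/c_n\to0$.
\item[(b)] If $M/c_n\to\infty$, then $\pi_n\to1$ in probability.
\item[(c)] Let $M/c_n$ have a finite positive limit. If $\kappa<4$, then $\liminf_n\Pp(\pi_n>1-\eps)>0$ for every $\eps>0$. If $\kappa=4$, then $\liminf_n\E\pi_n>\alpha$.
\end{itemize}
\end{theorem}
Proof: see Appendix, P4 and P5.

The five cases of (\ref{cn}) reduce to one condition, which does not require knowledge of $\kappa$.

\begin{corollary}\label{C2}
In the setting of Theorem \ref{T3}, let $\hat K_n=n\sum_kX_k^4/(\sum_kX_k^2)^2$ be the uncentered sample kurtosis. The diagram is calibrated if and only if $M\hat K_n/n\to0$ in probability.
\end{corollary}
Proof: see Appendix, P6.

When the threshold fails, one may still try to read the period from the most coherent lines. The last theorem shows that with finite variance only seasonal lines survive, while for $\kappa<2$ spurious lines appear.

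\begin{theorem}\label{T4}
Let $M$ satisfy (\ref{band}).
\begin{itemize}
\item[(a)] Let $X$ be a non-constant causal periodic sequence with finite variance, and let $M/\log^2n\to\infty$. Then, in probability,
\[\max_{L\notin(n/\varrho)\mathbb Z}\Gamma_n(L)\to0,\qquad \Gamma_n(sn/\varrho)\to\frac1{2\pi}\int_0^{2\pi}\frac{|f_s(\omega)|^2\,d\omega}{f_0(\omega)f_0(\omega-2\pi s/\varrho)}\quad(0\le s<\varrho).\]
For the ranks this holds without the variance condition, with the densities of $F(X_k)$, where $F$ is the average of the $\varrho$ marginal distribution functions.
\item[(b)] Let $X\in\mathcal H(\kappa)$ with $\kappa<2$, and let $M\to\infty$. For every $\eps>0$ and $j_0\in\mathbb N$ there is $c>0$ such that, for large $n$ and with probability at least $1-\eps$, at least $cn$ spacings $L\in\{1,\dots,n-1\}$ satisfy
\[\Gamma_n(jL)>1-\eps,\qquad j=1,\dots,j_0 .\]
\end{itemize}
\end{theorem}
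Proof: see Appendix, P7.

\section{Consequences for data analysis}
The regime of a given model can be found by a finite computation. We have $\kappa>s$ exactly when $\varphi(s)<1$. For even $s$, $\varphi(s)$ is the spectral radius of $\E J_0^{\otimes s}$, because the $s$th power of the Frobenius norm of a matrix is a linear function of its $s$th tensor power. In the first order model all values of $\varphi$ are explicit.

\begin{example}
Let $p=q=d=1$, $\lambda_1=1$, $F_1=N(0,1)$ and $\alpha_1=0.1$, so that there is no seasonality. With $Z\sim N(0,1)$, the tail index solves $\E(1+Z^2/10)^\kappa-1=\kappa\beta_1$. It equals $1,2,3,4$ at $\beta_1=0.1,\ 0.115,\ 0.135,\ 0.162625$ respectively.

For $\beta_1=0.135$, the diagram of the squared returns is calibrated exactly when $M=o(n^{2/3})$. For $0.1<\beta_1<0.115$, the returns are stationary with finite variance, yet no bandwidth $M=o(n)$ calibrates the diagram of their squares. If moreover $M\to\infty$, almost all pairs are marked and the spurious lines of Theorem \ref{T4}(b) appear.
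\end{example}

A tail index of at most five for the returns gives $\kappa\le5/2$ for their squares, and hence $c_n=O(n^{2/5})$. The diagrams of squared returns in \cite[Section 5]{mrm} use $n=2600$, for which $n^{2/5}\approx23$, with $M=100$ for the index data. This comparison is only indicative, since our results are asymptotic, and it does not question the seasonality of those data. It suggests reporting $M\hat K_n/n$ with any coherence diagram, and using ranks when this number is not small.

\begin{remark}
The results concern the diagram as a whole and its diagonal lines, not one prescribed pair of frequencies. Bandwidths proportional to $n$ are not covered. The diagram of the ranks detects periodicity in the covariance of $F(X_k)$, which need not be the same as periodicity in the covariance of $X_k$.
\end{remark}

\section{Appendix}
The positive constants $c,C$ may change from line to line. The indices $P,Q$ are taken independent, uniform on $\{0,\dots,n-1\}$ and independent of the data. We write $\Av$ for the average over them and $\E$ for the expectation over the data. Convergence in probability, $O_\Pp$ and $o_\Pp$ refer to the joint law. Sequences are identified with their restrictions to $\{0,\dots,n-1\}$.

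\vspace{4mm}\noindent
\textbf{P1: Proof of Theorem \ref{T1}}

For $t$ in any interval, the vectors $e^{Bt}\be$ span $\mathbb R^q$. By (A1), the analytic function $\ba'e^{Bt}\by$ vanishes identically only for $\by=0$. So $\|\by\|=\int_0^1|\ba'e^{Bt}\by|dt$ is a norm. It is additive on the cone
\[\mathcal K=\{\by:\ba'e^{Bt}\by\ge0\text{ for all }t\ge0\},\]
which contains $\be$ and is preserved by $e^{Bt}$, $t\geq0$, and by $I+z^2\be\ba'$. Hence $J_j\mathcal K\subset\mathcal K$ and $\bK_j\in\mathcal K$.

Let $\eta_j$ record the jumps in $(j\tau,(j+1)\tau]$, and let $\xi_j=C\prod(2+|Z|)^C$, the product being over their sizes $Z$. By (A2), $\xi_j$ has all moments. Since $\ba'\be\ge0$, for large $C$ it bounds $\|J_j\|$, $\|J_j^{-1}\|$ and $\|\bK_j\|$.

Fix an open interval $\mathcal I$ contained in one sampling interval and in some $A_j$ with $\lambda_j>0$, and fix $z\ne0$ in the support of $F_j$. The support of $(J_0,\bK_0)$ contains the map produced by any finite number of jumps of size $z$ at times in $\mathcal I$, with coinciding times allowed. Note that $(I+z^2\be\ba')^m=I+z_m\be\ba'$ with $z_m\ge mz^2$.

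\textbf{Stationarity.} The images of $\by$ under no jump and under one jump at $t\in\mathcal I$ differ by
\[z^2(\alpha_0+\ba'e^{Bt}\by)\,e^{B(\tau-t)}\be .\]
The scalar factor is not identically zero in $t$, because $B$ is invertible. So these differences span $\mathbb R^q$, and no proper affine subspace, in particular no point, is invariant. For such a recurrence with finite logarithmic moments, a non-anticipative stationary solution exists if and only if $\chi<0$ \cite[Theorem 2.5]{bp}. It is $\bY_{j\tau}=\sum_{h\ge1}J_{j-1}\cdots J_{j-h+1}\bK_{j-h}\in\mathcal K$, and (\ref{model}) extends it to all times. Thus $V_t\ge\alpha_0$, and $(R_k)$ is causal periodic.

\textbf{Tail of the state.} Place $m$ jumps at each of two times $t<t'$ in $\mathcal I$. After division by $z_m^2$, the resulting matrix converges to a matrix of rank at most one with trace $(\ba'e^{B(t'-t)}\be)(\ba'e^{B(\tau-t'+t)}\be)$. By analyticity this is non-zero for suitable $t,t'$. So the support of $J_0$ contains a matrix with a simple eigenvalue of strictly largest modulus, and this modulus exceeds $3$. All matrices near it preserve a cone around its leading eigenvector and at least double the modulus of the leading coordinate there. Therefore $\varphi(s)\ge c2^s$ with $c$ independent of $s$. The function $\varphi$ is finite and log-convex, and $\varphi(s)<1$ for small $s>0$ since $\chi<0$. Hence $\kappa$ exists and is unique, and $\varphi<1$ on $(0,\kappa)$.

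Suppose that the support of $J_0$ preserves a finite union of non-zero subspaces, and let $W$ be a maximal one among them. Comparing one jump with no jump, some power of $I+z^2e^{-Bt}\be\ba'e^{Bt}$ preserves $W$. So $e^{-Bt}\be\ba'e^{Bt}W\subset W$ for $t\in\mathcal I$. Then $e^{-Bt}\be\in W$ for all but finitely many such $t$, and $W=\mathbb R^q$.

We have verified strong irreducibility, proximality, absence of a fixed point, $\chi<0$, $\varphi(\kappa)=1$, and all moments of $\|J_0^{\pm1}\|$ and $\|\bK_0\|$. Under these conditions, for $q\ge2$, Guivarc'h and Le Page \cite[Theorem C]{glp} show that the stationary law has a Pareto tail of index $\kappa$. For $q=1$ the same holds by \cite{kes,gol}, since $\log J_0$ is non-arithmetic. We use only that
\begin{align}\label{tailY}
cu^{-\kappa}\le\Pp(\|\bY_0\|>u)\le Cu^{-\kappa},\qquad u\ge1 .
\end{align}

\textbf{Proof of (H1).} By equivalence of norms, for each $\by\in\mathcal K$ the set of $t\in\mathcal I$ with $\ba'e^{Bt}\by\ge c\|\by\|$ has measure at least $c$. Let $R_k$ be the return over the sampling interval containing $\mathcal I$. If $\delta_S\ne0$, consider the event of no jump in the period. If $\delta_S=0$, consider the event of a single jump, located in the above set and of modulus at least $c$. In both cases $\Pp(R_k^2\ge c\|\by\|\mid\bY_0=\by)\ge c$. Now use (\ref{tailY}).

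\textbf{Proof of (H2).} Put $W_j=\xi_j(1+\|\bY_{j\tau}\|)$. For large $C$ it bounds $\|\bY_{(j+1)\tau}\|$ and the squared returns of period $j$. Its two factors are independent, so $\Pp(W_j>u)\le Cu^{-\kappa}$. This settles two returns in the same period.

For $j'>j$ write $\bY_{j'\tau}=\Pi\bY_{(j+1)\tau}+\bK$, where $\Pi=J_{j'-1}\cdots J_{j+1}$. Both summands lie in $\mathcal K$, so $\|\bK\|\le\|\bY_{j'\tau}\|$. Moreover $(\Pi,\bK,\xi_{j'})$ is independent of $W_j$. For fixed $0<s<\kappa$ and all $x,x'\ge1$, Markov's inequality gives
\begin{align*}
\Pp(W_j>x,W_{j'}>x')&\le\Pp(W_j>x)\Pp(W_{j'}>x'/2)+\Pp(W_j>x,\ \xi_{j'}\|\Pi\|W_j>x'/2)\\
&\le C(xx')^{-\kappa}+C\theta^{j'-j}x^{s-\kappa}x'^{-s},
\end{align*}
with $\theta<1$ because $\varphi(s)<1$. Take $s=\kappa/4$ if $x\ge x'$ and $s=3\kappa/4$ otherwise. So (H1) and (H2) hold for $(R_k^2)$ with index $\kappa$, and therefore for $(R_k)$ with index $2\kappa$.

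\textbf{Proof of (H3).} Compute the returns of period $j$ after restarting the state from $0$ at time $(j-m)\tau$. The state at $j\tau$ changes by $\by=J_{j-1}\cdots J_{j-m}\bY_{(j-m)\tau}$, and $\E\|\by\|^{\kappa/2}\le C\theta^m$. Each return changes by at most $C\xi_j^2\|\by\|^{1/2}$. This gives (H3) for the returns, and the Cauchy--Schwarz inequality gives it for their squares with a smaller exponent.

\vspace{4mm}\noindent
\textbf{P2: A norm for the diagram and a Gaussian comparison}

For $x,y\in\mathbb R^n$, let $v_x(P)=(nM)^{-1/2}(d_x(\zeta_{P+a}))_{a=0}^{M-1}$ and $D(h)=M^{-1}\sum_{a=0}^{M-1}e^{ih\zeta_a}$. Put
\begin{align}\label{Tdef}
T_{x,y}(P,Q)=\langle v_x(P),v_y(Q)\rangle=\frac1n\sum_{j,k}x_jy_kD(j-k)e^{ij\zeta_P-ik\zeta_Q},\qquad T_x=T_{x,x},
\end{align}
and
\[\Theta_x(P,Q)=\big(\sqrt M\,T_x(P,Q),\ T_x(P,P),\ T_x(Q,Q)\big).\]
The pair $(P,Q)$ is marked exactly when $\Theta_x(P,Q)$ lies in $\mathcal R_M=\{|t_1|^2>Mx_\alpha t_2t_3\}$. The numbers $Mx_\alpha$ are bounded and tend to $\log(1/\alpha)$ as $M\to\infty$.

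Write $|x|_s=(n^{-1}\sum|x_k|^s)^{1/s}$ and $x^2=(x_k^2)$, and define
\[[x,y]=\frac M{n^2}\sum_{j,k}x_jy_k|D(j-k)|^2,\qquad\|x\|_*=[x^2,x^2]^{1/4}.\]
We shall often use Parseval's identity in the form
\begin{align}\label{pars}
\Av\Big|\sum_{j,k}w_{jk}e^{ij\zeta_P-ik\zeta_Q}\Big|^2=\sum_{j,k}|w_{jk}|^2 .
\end{align}

\begin{lemma}\label{L1}
(a) $\|\cdot\|_*$ is a norm, increasing in each $|x_k|$, and $|x|_2\le\|x\|_*\le|x|_4$.\\
(b) $\Av M|T_{x,y}(P,Q)|^2=[x^2,y^2]\le\|x\|_*^2\|y\|_*^2$, and $\Av|T_{x,y}(P,P-L)|\le|x|_2|y|_2$ for every $L$. Consequently
\[\Av|\Theta_x-\Theta_y|\le3\|x-y\|_*(\|x\|_*+\|y\|_*).\]
(c) Adding a $\varrho$-periodic vector to the data changes $\pi_n$ and each $\Gamma_n(L)$ by at most $2\varrho M/n$.
\end{lemma}
\textbf{Proof.} We have $\sum_{h=0}^{n-1}|D(h)|^2=n/M$, and $|D|^2$ is a positive combination of characters. So the matrix $(M/n)|D(j-k)|^2$ is doubly stochastic and positive semidefinite. This gives the monotonicity and the two bounds in (a). The triangle inequality follows from $(x+y)^2\le x^2/t+y^2/(1-t)$ by optimizing over $t\in(0,1)$. Part (b) follows from (\ref{pars}), the identity $\Av|v_x(P)|^2=|x|_2^2$ and the Cauchy--Schwarz inequality. For (c), a periodic vector changes $d_x(\zeta_P)$ only when $P$ is a multiple of $n/\varrho$.\hfill$\square$

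\medskip
Given $m$ and a multiple $r$ of $\varrho$, we use the blocks
\begin{align}\label{blocks}
I_b=[t_b,t_b+r)\cap\mathbb Z,\qquad t_b=(b-1)(r+\varrho m),\qquad 1\le b\le N=\lfloor n/(r+\varrho m)\rfloor,
\end{align}
and denote the set of remaining indices by $\mathcal G$. A sequence $U$ with memory $m$ has i.i.d.\ restrictions to the blocks. Write $f^U_s$ for its densities (\ref{fs}) and $f^U=f_0^U$. If $U$ is centered with variances at most $C$, counting covariances shows that $\xi_b(P)=\sum_{k\in I_b}U_ke^{ik\zeta_P}$ satisfies
\begin{align}\label{varblock}
\big|r^{-1}\E|\xi_b(P)|^2-f^U(\zeta_P)\big|\le Cm^2/r .
\end{align}

For independent standard complex Gaussian vectors $g,g'\in\mathbb C^M$, put
\[\Theta^g(s,s')=\big(\sqrt{ss'/M}\,\langle g,g'\rangle,\ s|g|^2/M,\ s'|g'|^2/M\big).\]
Since $|\langle g,g'\rangle|^2/(|g|^2|g'|^2)$ has the Beta$(1,M-1)$ law, $\Pp(\Theta^g(s,s')\in\mathcal R_M)=\alpha$ for $s,s'>0$. The next lemma is proved by the Lindeberg method for multilinear forms, as in Rotar' \cite{rot}.

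\begin{lemma}\label{L2}
For each $n$ let $U$ be a centered causal periodic sequence with memory $m=m_n\ge1$ and variances at most $C$. Put $\mu_4=1+\max_k\E U_k^4$, and assume $Mm^6\mu_4/n\to0$. Let $(P_1,Q_1)$ and $(P_2,Q_2)$ be independent uniform pairs. Given them, let $\Theta_1^g,\Theta_2^g$ be independent, with $\Theta_j^g$ distributed as $\Theta^g(f^U(\zeta_{P_j}),f^U(\zeta_{Q_j}))$. Then for every bounded $\Phi$ with three bounded derivatives,
\[\Av\big|\E\Phi\big(\Theta_U(P_1,Q_1),\Theta_U(P_2,Q_2)\big)-\E\Phi(\Theta_1^g,\Theta_2^g)\big|\to0 .\]
\end{lemma}
\textbf{Proof.} Choose $r$ with $r/m^2\to\infty$ and $Mr^3\mu_4/n\to0$. Then $|\mathcal G|/n\to0$. Put
\[T^\circ(P,Q)=\frac1n\sum_{b\ne b'}D(t_b-t_{b'})\,\xi_b(P)\overline{\xi_{b'}(Q)} .\]

\emph{Step 1: $\E\Av M|T_U(P,Q)-T^\circ(P,Q)|^2\to0$.} Apply (\ref{pars}). Pairs with $|j-k|\le r$ contribute at most $CMr\mu_4/n$. For the other pairs $U_j$ and $U_k$ are independent, so $\E U_j^2U_k^2\le C$. Those with an index in $\mathcal G$ contribute at most $C|\mathcal G|/n$. In the remaining pairs the argument of $D$ has been moved by less than $r$. Since
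\[\sum_{h=0}^{n-1}|D(h+1)-D(h)|^2\le\frac nM\Big(\frac{2\pi M}n\Big)^2,\]
they contribute at most $C(rM/n)^2$.

\emph{Step 2: $T_U(P,P)-T^\circ(P,P)-f^U(\zeta_P)\to0$ in probability.} Let $v^\circ(P)$ have coordinates $(nM)^{-1/2}\sum_be^{it_b\zeta_a}\xi_b(P)$. Parseval's identity in $P$ gives
\[\E\Av|v_U(P)-v^\circ(P)|^2\le C|\mathcal G|/n+C(rM/n)^2 .\]
Also $|v^\circ(P)|^2=T^\circ(P,P)+n^{-1}\sum_b|\xi_b(P)|^2$. The last term has variance at most $r^3\mu_4/n$. The claim follows from (\ref{varblock}) and $\Av f^U(\zeta_P)\le C$.

\emph{Step 3: covariances.} By Parseval's identity, each of
\[\Av|\E\xi_b(P)\overline{\xi_b(Q)}|^2,\qquad\Av|\E\xi_b(P)\xi_b(Q)|^2,\qquad\Av|\E\xi_b(P)^2|^2\]
is at most $Crm^2=o(r^2)$, and the moduli do not depend on $b$. Fix $A$. Outside a proportion $C/A+o(1)$ of the quadruples $(P_1,Q_1,P_2,Q_2)$, two things hold. The four values of $f^U$ are at most $A$. The real covariance matrix of the vector $\xi_b\in\mathbb C^4$ of block sums differs by $o(r)$ from that of a vector $\xi_b^g$ of independent circular Gaussians with variances $rf^U(\zeta_{P_1}),\dots,rf^U(\zeta_{Q_2})$. Fix such a quadruple.

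\emph{Step 4: replacement.} In the six forms $\sqrt M\,T^\circ(P_j,Q_j)$, $T^\circ(P_j,P_j)$ and $T^\circ(Q_j,Q_j)$, replace the $\xi_b$ by independent $\xi_b^g$, one at a time. The forms are real-affine in $\xi_b$. Their coefficients are independent of $\xi_b$ and are bounded by multiples of four variables of the type
\[W=\frac{\sqrt M}n\Big|\sum_{b'\ne b}D(t_b-t_{b'})\overline{\xi_{b'}(P)}\Big|,\]
in which some of the summands have already been replaced. We have $|D(h)|\le\min\{1,n/(2M\operatorname{dist}(h,n\mathbb Z))\}$, so $\sum_{b'}|D(t_b-t_{b'})|^2\le Cn/(Mr)$. Both $\xi_b$ and $\xi_b^g$ have second moment at most $Cr$ and fourth moment at most $Cr^4\mu_4$. Hence
\[\E W^2\le C/n,\qquad\E W^4\le Cn^{-2}(1+Mr^3\mu_4/n)\le Cn^{-2}.\]
By Taylor's formula, the total change in the expectation of $\Phi$ is at most
\[CN\big(o(r)\,n^{-1}+(r^5\mu_4)^{1/2}n^{-3/2}\big)\le o(1)+C(r^3\mu_4/n)^{1/2}\to0 .\]

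Finally, realize the coordinates of $\xi_b^g$ as the block sums of four independent complex Gaussian white noises, multiplied by the square roots of the four values of $f^U$. Steps 1 and 2 apply to these noises. Their Fourier coefficients are independent Gaussians, so the resulting triples are exactly $\Theta_1^g$ and $\Theta_2^g$. Let $A\to\infty$.\hfill$\square$

\begin{lemma}\label{L3}
Let $x\in\mathbb R^n$ be random. Suppose that for each $\eps>0$ there are deterministic $\varrho$-periodic vectors $\mu$ and sequences $U$ as in Lemma \ref{L2}, with a variance bound independent of $\eps$, such that
\[\limsup_n\Pp(\|x-\mu-U\|_*>\eps)\le\eps .\]
Suppose also that
\begin{align}\label{nondeg}
\lim_{\iota\to0}\limsup_{\eps\to0}\limsup_n\Av\one\{f^U(\zeta_P)<\iota\}=0 .
\end{align}
Then the diagram of $x$ is calibrated.
\end{lemma}
\textbf{Proof.} By Lemma \ref{L1}(c) we may subtract $\mu$. It suffices to treat subsequences on which $M$ is constant or tends to infinity. Then $Mx_\alpha$ converges and $\Theta^g(1,1)$ converges in law. If $M\to\infty$, the limit is $(\mathcal N,1,1)$ with $\mathcal N$ standard complex Gaussian. In both cases the limit law gives mass $\alpha$ to the limiting region and no mass to its boundary. By scaling, the same holds for $\Theta^g(s,s')$, uniformly for $s,s'\in[\iota,1/\iota]$.

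We have $\E\|U\|_*^4\le C+CMm\mu_4/n$. By Lemma \ref{L1}(b), $\Theta_{x-\mu}-\Theta_U\to0$ in probability as $n\to\infty$ and then $\eps\to0$. Approximate the indicator of the region from above and below by smooth functions, and use Lemma \ref{L2} and (\ref{nondeg}). With one pair we obtain $\E\pi_n\to\alpha$, and with two pairs $\E\pi_n^2\to\alpha^2$.\hfill$\square$

\vspace{4mm}\noindent
\textbf{P3: Proof of Theorem \ref{T2} and Corollary \ref{C1}}

Let $X$ be non-constant with finite variance. Let $\mathcal F_j=\sigma(\eta_j,\eta_{j-1},\dots)$, and put
\[\Psi(\omega)=\sum_{k\ge0}e^{ik\omega}\big(\E[X_k|\mathcal F_0]-\E[X_k|\mathcal F_{-1}]\big).\]
By orthogonality of martingale differences, the squared $L^2$ norms of the coefficients sum to $\sum_{k=0}^{\varrho-1}\operatorname{var}X_k\in(0,\infty)$. Comparing Fourier coefficients gives
\[f_s(\omega)=\varrho^{-1}\E\big[\Psi(\omega)\overline{\Psi(\omega-2\pi s/\varrho)}\big].\]
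So $f_s\in L^1$, and it depends continuously on $X$ in the $L^2$ norm. A non-zero function in the Hardy space $H^2$ is non-zero almost everywhere. Applying this to a scalar component of $\Psi$ shows that $f_0>0$ almost everywhere.

For $A>0$ and $m\ge1$, define a periodic vector $\mu$ and a bounded centered sequence $U$ by
\begin{align}\label{Udef}
\mu_k+U_k=\E\big[X_k\one\{|X_k|\le A\}\mid\eta_j,\dots,\eta_{j-m}\big],\qquad j=\lfloor k/\varrho\rfloor .
\end{align}
As $U$ does not depend on $n$, Lemma \ref{L2} applies to it. Choosing first $A$ and then $m$ large makes $U$ close to $X-\E X$ in $L^2$, and $\mu+U$ close to $X\one\{|X|\le A\}$ in $L^4$. Then the trigonometric polynomial $f^U$ is close to $f_0$ in $L^1$, which gives (\ref{nondeg}). Since $\|\cdot\|_*\le|\cdot|_4$, Lemma \ref{L3} shows that the diagram is calibrated whenever
\begin{align}\label{UI}
\lim_{A\to\infty}\limsup_n\Pp\big(\|X\one\{|X|>A\}\|_*>\eps\big)=0\qquad\text{for every }\eps>0 .
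\end{align}
If $X$ has four moments, (\ref{UI}) follows again from $\|\cdot\|_*\le|\cdot|_4$. This proves Theorem \ref{T2}.

For the corollary, $F(X_k)$ is a bounded non-constant causal periodic sequence. By the ergodic Glivenko--Cantelli theorem, $\max_{k<n}|\hat F_n(X_k)-F(X_k)|\to0$ almost surely. So the approximations (\ref{Udef}) of $F(X)$ serve in Lemma \ref{L3} for the ranks as well.

\vspace{4mm}\noindent
\textbf{P4: The large observations}

Let $X\in\mathcal H(\kappa)$. For $A=0$ or $A\ge1$, and $x\ge1$, let $\psi_s(A,x)=\sum u^{s-\kappa}$, the sum being over the powers of two with $\max(1,A/2)\le u\le x$. Put
\begin{align}\label{scales}
y_n=n^{1/\kappa},\qquad\sigma_n^2=\psi_2(0,y_n),\qquad\nu_n^2=\psi_4(0,y_n)/n .
\end{align}
Then $c_n\asymp\sigma_n^4/\nu_n^2$, and $\nu_n\asymp y_n^2/n$ if $\kappa<4$. Since $\Pp(\max_{k<n}|X_k|>A'y_n)\le CA'^{-\kappa}$, in estimates in probability we may truncate at a fixed multiple of $y_n$.

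If $\kappa\le4$, the variables $x_k=X_k\one\{A<|X_k|\le x\}$ satisfy
\begin{align}\label{mom}
\E x_j^2x_k^2\le C\theta^{|j-k|}\psi_4(A,x)+C\psi_2(A,x)^2 .
\end{align}
Indeed, if $|X_k|>1$, then $x_k^2\le4\sum_uu^2\one\{|X_k|>u\}$, over the same powers of two. Apply (H2) and use $\sum_{v\le u}v^{2-\kappa/4}\le Cu^{2-\kappa/4}$. Values of modulus at most one occur only for $A=0$ and contribute at most $C\psi_2(0,x)$. For any set $\mathcal A$ of indices it follows that
\begin{align}\label{mom2}
\E\|X\one_{\mathcal A}\one\{A<|X|\le x\}\|_*^4\le C\frac{|\mathcal A|}n\Big(\frac Mn\psi_4(A,x)+\psi_2(A,x)^2\Big).
\end{align}

In P4--P6 we use the blocks (\ref{blocks}) with $m=\lceil\log^2n\rceil$ and $r=\varrho m^3$. Thus $Nr/n\to1$ and $|\mathcal G|/n\to0$. Put $\tilde X=X^{[m]}\one\{|X^{[m]}|\le y_n^2\}$. By (H3), for any fixed $a$ we have $\max_{k<n}|X_k-\tilde X_k|\le n^{-a}$ with probability tending to one. Since $\theta^m$ decays faster than any power of $n$, $\tilde X$ satisfies (H2), and satisfies (H1) for $u\le y_n^{3/2}$, with constants independent of large $n$. In particular (\ref{mom}) and (\ref{mom2}) hold for $\tilde X$. We write $x^b=\tilde X\one_{I_b}$ and $T_b=T_{x^b}$. The $x^b$ are independent, and identically distributed up to translation.

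The next lemma says that a fixed share of the large values occur in short bursts, and that a burst is visible at most frequencies.

\begin{lemma}\label{L4}
For large $n$ and $y_n^{1/8}\le y\le y_n^{3/2}$ there is an event $E_{b,y}$, determined by $x^b$, with $\Pp(E_{b,y})\ge cry^{-\kappa}$. On this event $\max_k|x_k^b|>y$ and $\sum_k(x_k^b)^2\le Cy^2$, and there are an index $t$ and a function $H$ with $|H|\le C$ such that, uniformly,
\begin{align}\label{burst}
\begin{split}
d_{x^b}(\omega)&=ye^{it\omega}\big(H(\omega)+o(1)\big),\\
nT_b(P,Q)&=y^2e^{it(\zeta_P-\zeta_Q)}\big(H(\zeta_P)\overline{H(\zeta_Q)}+o(1)\big).
\end{split}
\end{align}
For every $\eps>0$ there is $\iota>0$ such that, for large $n$, all these functions satisfy $\Av\one\{|H(\zeta_P)|<2\iota\}\le\eps$.
\end{lemma}
\textbf{Proof.} Put $\vartheta=\theta^{1/\kappa}$ and let $K\ge1$. Call $t\in I_b$ a peak if $|\tilde X_t|>y$ and
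\[|\tilde X_k|\le\max\{Ky\vartheta^{|k-t|},\,y^{3/4}\}\qquad\text{for all }k\in I_b .\]
For $u\ge v$ we have $u^{-3\kappa/4}v^{-\kappa/4}\le(uv)^{-\kappa/2}$. So by (H2),
\[\Pp(|\tilde X_t|>y,\ t\text{ is not a peak})\le CK^{-\kappa/2}y^{-\kappa}\sum_h\theta^{|h|/2}+Cry^{-7\kappa/4}.\]
Fix $K$ large. By (H1), the expected number of peaks in $I_b$ is then at least $cry^{-\kappa}$. Any two peaks satisfy $K\vartheta^{|t-t'|}>1$, so their number is bounded. Hence the event $E_{b,y}$ that there is a peak has the stated probability.

Let $t$ be a peak. Let $w_h$ be $x^b_{t+h}/y$ clipped to $[-K\vartheta^{|h|},K\vartheta^{|h|}]$, and put $H(\omega)=\sum w_he^{ih\omega}$. The total clipping error is at most $ry^{-1/4}\to0$. The function $H$ belongs to the family of all series with $|w_0|\ge1$ and $|w_h|\le K\vartheta^{|h|}$. This family is uniformly Lipschitz, and $M/n\to0$, so (\ref{burst}) follows. The family is also compact in the uniform norm, and each member is analytic and non-zero, so it has finitely many zeros. By a finite covering, the measure of $\{|H|\le3\iota\}$ tends to zero with $\iota$, uniformly over the family. The Lipschitz bound transfers this to the grid.\hfill$\square$

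\medskip
Let $\mathcal Y$ be the set of powers of two in $[y_n^{1/8},y_n^{1/4}]$, so that $|\mathcal Y|\asymp\log n$. Call block $b$ large if $\max_k|x_k^b|>\log^2n$.

\begin{lemma}\label{L5}
Let $\kappa\le4$. Then
\[\lim_{\lambda\to0}\limsup_n\Av\Pp\Big(\Big|\sum_bT_b(P,Q)\Big|\le\lambda\nu_n\Big)=0 .\]
The same holds if the sum is restricted to the large blocks.
\end{lemma}
\textbf{Proof.} For fixed $(P,Q)$ let $Z_b=nT_b(P,Q)$, multiplied in the second case by the indicator that $b$ is large. Let $Z_b'$ be an independent copy. Esseen's concentration inequality \cite{ess}, applied to the real or the imaginary parts, gives
\begin{align}\label{esseen}
\Pp\Big(\Big|\sum_bZ_b\Big|\le w\Big)\le C\Big(\sum_b\E\min\{1,|Z_b-Z_b'|^2/w^2\}\Big)^{-1/2}.
\end{align}
Take $\eps$ and $\iota$ from Lemma \ref{L4}, and put $p_y=\Pp(|Z_b|\ge\iota^2y^2\mid E_{b,y})$, which does not depend on $b$. By (\ref{burst}), $\Av(1-p_y)\le2\eps$. Since $|Z_b|\le r^2\max_k(x_k^b)^2$, we have $\Pp(|Z_b'|\le\iota^2y^2/2)\ge1/2$ for large $n$. Therefore
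\begin{align}\label{sym}
\Pp(|Z_b-Z_b'|\ge\iota^2y^2/2)\ge cry^{-\kappa}p_y .
\end{align}

If $\kappa<4$, take $y=\delta y_n$ and $w=\iota^2y^2/2\asymp\iota^2\delta^2n\nu_n$. For all but a proportion $4\eps$ of the pairs, $p_y\ge1/2$, and then (\ref{esseen}) is at most $C\delta^{\kappa/2}$. Choose $\delta$ small.

If $\kappa=4$, take $w=\lambda n\nu_n\asymp\lambda\sqrt{n\log n}$. For all but a proportion $4\eps$ of the pairs, $\sum_{y\in\mathcal Y}p_y\ge|\mathcal Y|/2$. For these pairs (\ref{sym}) gives
\[\E\min\{w^2,|Z_b-Z_b'|^2\}\ge c\sum_{y\in\mathcal Y}\iota^4y^4\,\Pp(|Z_b-Z_b'|\ge\iota^2y^2/2)\ge c\iota^4r\log n .\]
So (\ref{esseen}) is at most $C\lambda/\iota^2$. Choose $\lambda$ small.\hfill$\square$

\vspace{4mm}\noindent
\textbf{P5: Proof of Theorem \ref{T3}}

\vspace{2mm}
\textbf{Proof (a):} The proofs of (b) and (c) are valid along subsequences, so they give the necessity. For sufficiency let $M/c_n\to0$. If $\kappa>4$, apply Theorem \ref{T2}. If $2<\kappa\le4$, then by (\ref{mom2})
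\[\E\|X\one\{A<|X|\le A'y_n\}\|_*^4\le C_{A'}M/c_n+CA^{4-2\kappa},\]
so (\ref{UI}) holds.

Let $\kappa=2$, so that $\sigma_n^2\asymp\log n$. Put $u_n=\sqrt n/\log^8n$, and define $\mu$ and the centered sequence $U$ by
\[\mu+U=\sigma_n^{-1}\tilde X\one\{|\tilde X|\le u_n\}.\]
The variances of $U$ are bounded and $\mu_4\le Cu_n^2$, so $Mm^6\mu_4/n\to0$. By (\ref{mom2}),
\[\|\tilde X\one\{|\tilde X|>u_n\}\|_*^4=O_\Pp\big(M+(\log\log n)^2\big)=o_\Pp(\sigma_n^4).\]
Hence $\|X/\sigma_n-\mu-U\|_*\to0$ in probability.

To check (\ref{nondeg}), let $Z$ be the Fourier transform at $\zeta_P$ of the first truncated block, and $Z'$ an independent copy. The truncation has no effect on $E_{1,y}$ for $y\in\mathcal Y$. We repeat the argument for $\kappa=4$ in Lemma \ref{L5}, using the first line of (\ref{burst}). For all but a proportion $2\eps$ of the indices $P$,
\[\E|Z-Z'|^2\ge c\sum_{y\in\mathcal Y}\iota^2y^2\,\Pp(|Z-Z'|\ge\iota y/2)\ge c\iota^2r\log n .\]
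By (\ref{varblock}), $f^U(\zeta_P)\ge c\iota^2$ for these $P$ and large $n$. So Lemma \ref{L3} applies to $X/\sigma_n$, which has the same diagram as $X$.

\vspace{2mm}
\textbf{Proof (b):} By (\ref{band}) we have $\kappa\le4$. The difference $T_{\tilde X}-\sum_bT_b$ consists of the terms of (\ref{Tdef}) for which $j$ and $k$ are not in a common block. For such terms either an index lies in $\mathcal G$ or $|j-k|>m$, so the sum of $\theta^{|j-k|}$ over them is $o(n)$. By (\ref{pars}), (\ref{mom}) and truncation,
\[T_X(P,Q)=\sum_bT_b(P,Q)+o_\Pp(\nu_n)+O_\Pp(\sigma_n^2/\sqrt M).\]
The last term is $o_\Pp(\nu_n)$ because $M/c_n\to\infty$. By Lemma \ref{L5}, $|T_X(P,Q)|/\nu_n$ is bounded away from zero in probability. On the other hand $\Av T_X(P,P)=|X|_2^2=O_\Pp(\sigma_n^2)$. Since $M\nu_n^2/\sigma_n^4\asymp M/c_n$, we get $M|\hat\gamma(P,Q,M)|^2\to\infty$ in probability. As $Mx_\alpha$ is bounded, $\E\pi_n\to1$.

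\vspace{2mm}
\textbf{Proof (c) for $\kappa<4$:} We show that one exceptionally large burst marks most of the diagram. Here $\sqrt M\,y_n^2/n\asymp\sigma_n^2$. By (\ref{mom2}), $\|\tilde X\one_{\mathcal G}\|_*=o_\Pp(\sigma_n)$, and there is $A_0$ such that, with probability at least $1/2$,
\[\|\tilde X\|_*\le A_0\sigma_n\qquad\text{and}\qquad\max_k|\tilde X_k|\le A_0y_n .\]
Let $A>A_0$ and $y=Ay_n$. Let $\Omega_b$ be the event that $E_{b,y}$ occurs and that $\sum_{b'\ne b}x^{b'}$ satisfies these two bounds. The $\Omega_b$ are disjoint. By independence of the blocks and monotonicity of the norm,
\[\Pp\Big(\bigcup_b\Omega_b\Big)\ge\tfrac12N\,\Pp(E_{1,y})\ge cA^{-\kappa}.\]

Discard an event of probability $o(1)$. On $\Omega_b$ we then have $X=x^b+w$ with $\|w\|_*\le2A_0\sigma_n$. Also $\|x^b\|_*^4\le CMy^4/n^2\le CA^4\sigma_n^4$. By Lemmas \ref{L1} and \ref{L4} and Markov's inequality, all but a proportion $C\eps$ of the pairs satisfy $|H(\zeta_P)|,|H(\zeta_Q)|\ge2\iota$ and
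\begin{gather*}
\sqrt M\,|T_b(P,Q)|\ge c\iota^2A^2\sigma_n^2,\qquad\sqrt M\,|T_X(P,Q)-T_b(P,Q)|\le CA\sigma_n^2/\eps,\\
T_w(P,P)+T_w(Q,Q)\le C\sigma_n^2/\eps .
\end{gather*}
The constants do not depend on $A$. We claim that all these pairs are marked if $A$, and then $n$, is large.

If $\kappa<2$, then $M$ is bounded, and $T_b(P,P)$ and $T_b(Q,Q)$ are at least $c\iota^2A^2\sigma_n^2$. So the three entries of $\Theta_X$ and $\Theta_{x^b}$ agree up to factors $1+O(1/A)$. By (\ref{burst}) the coherence of $x^b$ is $1-o(1)$. Hence the coherence of $X$ exceeds $1-\alpha\ge x_\alpha$.

If $2\le\kappa<4$, then $M\to\infty$ and $T_b(P,P)\le CA^2y_n^2/n=o(\sigma_n^2)$, and likewise at $Q$. Hence $M|\hat\gamma|^2\ge c\iota^4\eps^2A^4>Mx_\alpha$. In both cases $\pi_n\ge1-C\eps$ with probability bounded away from zero.

\vspace{2mm}
\textbf{Proof (c) for $\kappa=4$:} Now $M\asymp n/\log n$. We show that the large blocks add an independent term to the Gaussian one. Let $w$ be the sum of the $x^b$ over the large blocks, and let $\Delta_n$ be the corresponding sum of $\sqrt M\,T_b(P,Q)$. A block is large with probability at most $Cr\log^{-8}n\to0$. Since $\E|\tilde X_k|^3$ is bounded, $\max_k\E w_k^2\to0$. By (\ref{pars}) and independence of the blocks, $\sqrt M\,T_w(P,Q)-\Delta_n\to0$ in probability. By (\ref{mom2}), $\|w\|_*=O_\Pp(1)$.

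Take $\mu$ and $U$ from (\ref{Udef}), with fixed level $A$ and fixed memory. With probability tending to one, $|X-\mu-U-w|$ is bounded coordinatewise by
\[|X-\tilde X|+A\one_{\text{large blocks}}+\big|X\one\{|X|\le A\}-\mu-U\big|+|X|\one\{A<|X|\le2\log^2n\}+|X|\one_{\mathcal G}.\]
In the norm $\|\cdot\|_*$, the first, second and last terms tend to zero in probability. The third is small when the memory is large. By (\ref{mom2}), the norm of the fourth has fourth moment at most $o(1)+CA^{-4}$. So, given $\eps>0$, we can arrange that
\[\limsup_n\Pp(\|X-\mu-U-w\|_*>\eps)\le\eps ,\]
with (\ref{nondeg}) in force. The cross terms vanish, because $[U^2,w^2]\le4A^2|w|_2^2\to0$. By Lemmas \ref{L1} and \ref{L2}, up to an error that tends to zero in probability as $n\to\infty$ and then $\eps\to0$,
\begin{align}\label{split}
\Theta_{X-\mu}(P,Q)=\big(\sqrt M\,T_U(P,Q)+\Delta_n,\ f^U(\zeta_P),\ f^U(\zeta_Q)\big).
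\end{align}

For large $n$, both $x^b$ and $U\one_{I_b}$ are functions of the noise in the periods of $I_b$ and the $m$ preceding periods. For each large block, replace this noise by an independent sample conditioned on the block not being large. Let $U^*$ be computed from the resulting noise on the blocks, and let it be zero on $\mathcal G$. Then $U^*$ is independent of $w$, and $|U-U^*|_4\to0$ in probability. So we may replace $T_U$ by $T_{U^*}$ in (\ref{split}). Given $(P,Q)$, the variable $\sqrt M\,T_{U^*}(P,Q)$ is independent of $\Delta_n$. By Lemma \ref{L2}, for most pairs its law is close to that of $(f^U(\zeta_P)f^U(\zeta_Q))^{1/2}\mathcal N$.

Put $h(z)=\Pp(|\mathcal N+z|^2>\log(1/\alpha))$. The density of $|\mathcal N+z|$ is bounded uniformly in $z$. Together with (\ref{nondeg}), this shows that
\[\E\pi_n-\Av\E\,h\Big(\Delta_n\big/\sqrt{f^U(\zeta_P)f^U(\zeta_Q)}\Big)\to0\]
as $n\to\infty$ and then $\eps\to0$. Now $h(0)=\alpha$, and $h$ is strictly increasing in $|z|$. We have $\sqrt M\nu_n\asymp1$ and $\Av f^U(\zeta_P)\le C$. So by Lemma \ref{L5} the argument of $h$ has modulus at least $c$ with probability at least $1/2$, where $c$ does not depend on $\eps$. Hence $\liminf\E\pi_n>\alpha$.

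\vspace{4mm}\noindent
\textbf{P6: Proof of Corollary \ref{C2}}

We show that, for $s=2$ and $s=4$, the ratio of $\sum_k|X_k|^s$ to $n\psi_s(0,y_n)$ is bounded and bounded away from zero in probability. Then the same is true of the ratio of $n/\hat K_n$ to $c_n$, and the corollary follows from Theorem \ref{T3}(a).

The upper bound follows from truncation and Markov's inequality. For $s<\kappa$, the lower bound follows from the ergodic theorem. For $s>\kappa$, we have $n\psi_s(0,y_n)\asymp y_n^s$, and by Lemma \ref{L4} some $E_{b,\delta y_n}$ occurs with probability at least $1-\exp(-c\delta^{-\kappa})$.

For $s=\kappa$, let $N_y$ be the number of blocks for which $E_{b,y}$ occurs. For $y\in\mathcal Y$ it is binomial with mean at least $cny^{-\kappa}\ge cn^{3/4}$. With probability tending to one, all these numbers exceed half their means. Then $\sum_k|\tilde X_k|^\kappa\ge c\sum_{y\in\mathcal Y}y^\kappa N_y\ge cn\log n$.

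\vspace{4mm}\noindent
\textbf{P7: Proof of Theorem \ref{T4}}

\vspace{2mm}
\textbf{Proof (a):} By Lemma \ref{L1}(c) we may center $X$. Take $U$ from (\ref{Udef}) within $\eps$ of $X$ in $L^2$. By Lemma \ref{L1}(b), simultaneously for all $L$,
\begin{align}\label{lineapprox}
\Av|T_X(P,P-L)-T_U(P,P-L)|\le|X-U|_2(|X|_2+|U|_2).
\end{align}
The covariances of $U$ are periodic and have finite range. So, uniformly in $P$ and $L$, $\E T_U(P,P-L)$ equals $f_s^U(\zeta_P)+o(1)$ if $L=sn/\varrho$, and $o(1)$ if $L\notin(n/\varrho)\mathbb Z$.

The squared moduli of the coefficients of the quadratic form $T_U(P,Q)$ sum to $1/M$. We use the inequality $\|\sum Z_k\|_{L^a}^2\le(a-1)\sum\|Z_k\|_{L^a}^2$ for real martingale differences and $a\ge2$ \cite{rio}. There is a fixed $m'$ such that $U_k$ is independent of $(U_j)_{j\le k-m'}$. On each residue class of $k$ modulo $m'$, both $U_k$ and $U_k\sum_{j\le k-m'}w_{jk}U_j$ are martingale differences, for any constants $w_{jk}$. Applying the inequality twice bounds the $L^a$ norm of the part of $T_U$ with $|j-k|\ge m'$ by $Ca/\sqrt M$. The remaining part, once centered, splits into a bounded number of sums of independent variables and has norm at most $C\sqrt{a/n}$. With $a=\log n$ we get
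\[\E\max_{P,Q}|T_U(P,Q)-\E T_U(P,Q)|\le Cn^{2/a}a/\sqrt M\to0 .\]

The function $\min\{1,|t_1|^2/(t_2t_3)\}$ is bounded, and it is Lipschitz on $\{t_2,t_3\ge\iota\}$. Use (\ref{lineapprox}) and let $n\to\infty$. Then let $\eps\to0$, so that $f_s^U\to f_s$ in $L^1$, and finally let $\iota\to0$, using $f_0>0$ almost everywhere. This proves the two limits. For the ranks, apply the same argument to $F(X)$ and use $|\hat F_n(X)-F(X)|_2\to0$.

\vspace{2mm}
\textbf{Proof (b):} Here $\nu_n\asymp\sigma_n^2\asymp y_n^2/n$. We have $T_X(P,P)T_X(Q,Q)\ge|T_X(P,Q)|^2$. So the proof of Theorem \ref{T3}(b) yields $\lambda>0$ such that, for large $n$ and with probability at least $1-\eps/2$,
\begin{align}\label{lower}
T_X(P,P)\ge\lambda y_n^2/n\quad\text{for all but a proportion $\eps/2$ of the indices }P .
\end{align}
Let $\delta>0$ and $\mathcal A=\{k:|X_k|>\delta y_n\}$. By the tail bound there is $A$, depending on $\eps$ but not on $\delta$, such that with probability at least $1-\eps/2$,
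\[|\mathcal A|\le A\delta^{-\kappa},\qquad\sum_{k\notin\mathcal A}X_k^2\le A\delta^{2-\kappa}y_n^2,\qquad\sum_kX_k^2\le Ay_n^2 .\]
By the pigeonhole principle, at least $n\lceil2\pi/\delta\rceil^{-|\mathcal A|}$ residues $L$ modulo $n$ satisfy $|e^{ik\zeta_L}-1|\le\delta$ for all $k\in\mathcal A$. For such $L$ and $j\le j_0$, Parseval's identity gives
\[\Av|v_X(P)-v_X(P-jL)|^2=\frac1n\sum_kX_k^2|1-e^{-ijk\zeta_L}|^2\le A\big(j_0^2\delta^2+4\delta^{2-\kappa}\big)\frac{y_n^2}n .\]
The number $1-|\hat\gamma(P,Q,M)|^2$ is the squared distance from $v_X(P)$ to the complex span of $v_X(Q)$, divided by $T_X(P,P)$. It is therefore at most $|v_X(P)-v_X(Q)|^2/T_X(P,P)$. By (\ref{lower}),
\[1-\Gamma_n(jL)\le\eps/2+A\big(j_0^2\delta^2+4\delta^{2-\kappa}\big)/\lambda,\]
which is less than $\eps$ for small $\delta$.

\end{document}
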